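\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[ruled]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Differentially Private Control of a Reconfigurable Intelligent Surface: An Exact Privacy--Power Law for Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private over-the-air federated learning (FL), a reconfigurable intelligent surface (RIS) strengthens the weakest link until accuracy is limited by privacy alone. Its phases are computed from the channels and gradient norms of the devices, and they can be observed. We ask what the surface can still do when its own sequence of configurations must be $\epsilon$-differentially private. Let $X$ be the total channel gain that a device requests during training, in units of the gain of a randomly configured surface. For $K$ devices and arbitrary channels without a dominant reflecting element, we prove that the best guaranteed probability of meeting all requests tends to $(1+e^{-\epsilon}(e^X-1))^{-K}$ as the surface grows. A causal rule attains this limit, which does not depend on the number of communication blocks. The power saved over random phases is therefore about $e^\epsilon$ until $\epsilon$ approaches $\ln K$, and grows only linearly afterwards. In contrast, if the devices must privatize their own reports, no interactive protocol saves a constant fraction of the power when $e^\epsilon=o(K/\ln K)$. We also give finite-size bounds for fully connected surfaces and an end-to-end guarantee for training.
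\end{abstract}

\section{Introduction}\label{I}
Over-the-air computation lets an edge server receive the sum of many model updates at once \cite{AirComp}. If the devices scale their signals suitably, the receiver noise also provides differential privacy (DP) \cite{Dwork} for the training samples \cite{Free}. Each device has to invert its channel, so a single deep fade can force the noise level above what privacy requires.

Yang, Zhou, Wu and Shi \cite{Source} addressed this problem with a reconfigurable intelligent surface (RIS). They spread each update over several fading blocks and configure the surface in every block. They identify a \emph{privacy field}, in which no power constraint is active and accuracy depends on the privacy budget alone. The role of the surface is to move the system toward this field. Later work has considered servers with several antennas \cite{MIMO,Perk}.

The analysis in \cite{Source} treats the phase shifts as constants. However, they are computed from every device's cascaded channel, which reflects its position and the movements of its owner. They also depend on the training data when the gradient bounds are adapted during learning, as suggested in \cite[Sec.~IV-C]{Source}. The configuration is known to the operator of the surface and affects every signal that it reflects. This leads to our question: \emph{can the surface keep training in the privacy field if its configurations must themselves be differentially private?}

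Leakage through channel information has been studied for individual links. Seif \emph{et al.} \cite{Seif} randomize beamforming feedback, Lyu and Mitra \cite{Lyu} spoof angles to hide a location, and He \emph{et al.} \cite{He} use an RIS to obstruct sensing. We know of no earlier limit for one private configuration that has to serve many devices. Our contributions are the following.
\begin{itemize}
\item We find the optimal probability of staying in the privacy field for a large phase-only surface (Theorem~\ref{thm:main}). The guarantee holds for each channel realization, with arbitrary direct links and arbitrary dependence between devices and blocks. There is no composition loss across blocks.
\item We show that approximate DP adds only $O(\delta)$ to the order of the supportable load. We also show that local randomization of channel reports is asymptotically no better than random phases over a wide range of $\epsilon$ (Theorem~\ref{thm:upper}).
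\item For fully connected surfaces we obtain bounds at every size. They locate the privacy level at which the quadratic array gain \cite{WuZhang} returns (Theorem~\ref{thm:ball}).
\item We prove that configurations and received signals are jointly private when the surface is driven by the actual gradient norms (Theorem~\ref{thm:fl}).
\end{itemize}

Several ingredients come from elsewhere. Ghazi \emph{et al.} \cite{Ghazi} showed that subsampling turns a one-sided likelihood bound into DP. They used this to avoid composition in combinatorial optimization, a line of work begun in \cite{Gupta}. Our main task is to obtain such a bound for beamforming, with the best constant. That some vector serves all devices under a norm constraint is Ball's complex plank theorem \cite{Ball}, extended to shifted planks by Glazyrin, Karasev and Polyanskii \cite{GKP}. Partial coverings by real planks are treated in \cite{BP}. Privacy needs a distribution of solutions that changes little when a constraint is added. We build it from partial Bergman densities, whose smallness near a prescribed zero set is well known \cite{SZ,RS}, and from an averaged form of the argument in \cite{GKP}. Our pure-DP upper bound is a posterior bound of the kind used in privacy auditing \cite{Audit}.

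Section~\ref{II} sets up the model and Section~\ref{III} states the results. Section~\ref{IV} describes the control rule. Section~\ref{V} evaluates the law and Section~\ref{VI} concludes. The appendices contain the proofs.

\emph{Notations}: We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The unit circle in $\C$ is $\T$, and $\|\cdot\|$ is the Euclidean norm. For measures, $P\le aP'$ means $P(E)\le aP'(E)$ for all events $E$. A Gamma variable with shape $s$ and unit scale is denoted by $\Gamma_s$.

\section{System Model}\label{II}
This section recalls the system of \cite{Source} and defines privacy for the surface.

\subsection{Over-the-Air Federated Learning}
There are $K$ single-antenna devices with $D$ samples each, a single-antenna server, and an RIS with $N$ elements. In round $t\in[T]$, each device clips its per-sample gradients at the model $\bm\theta_t$ to norm $\gamma_t$ and adds them. It cuts the sum into $I$ pieces, one per communication block. We number the $J=TI$ blocks consecutively. Block $j$ belongs to round $t(j)$, and $\bm s_{k,j}$ is the piece of device $k$.

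Under the configuration $\bm v\in\T^N$, the channel of device $k$ is
\begin{equation}
h_{k,j}(\bm v)=b_{k,j}+\bm c_{k,j}^H\bm v .
\end{equation}
Here $b_{k,j}$ is the direct link. The cascaded link $\bm c_{k,j}^H=\bm m_j^T\mathrm{diag}(\bm h^r_{k,j})\neq\bm 0$ is formed from the device--RIS channel $\bm h^r_{k,j}$ and the RIS--server channel $\bm m_j$. Device $k$ transmits $\sqrt{\eta_{t(j)}}\,\bm s_{k,j}/h_{k,j}(\bm v_j)$, and the server receives
\begin{equation}\label{eq:rx}
\bm r_j=\sqrt{\eta_{t(j)}}\sum_{k=1}^K\bm s_{k,j}+\bm w_j,\qquad \bm w_j\sim\CN(\bm 0,N_0\bm I).
\end{equation}
The model $\bm\theta_{t+1}$ is a function of $\bm\theta_t$ and the signals of round $t$. The schedule $\{\eta_t\}$ is fixed in advance and spends the budget
\begin{equation}\label{eq:R}
\mathcal R=\sum_{t=1}^T 4\gamma_t^2\eta_t/N_0 .
\end{equation}
We call training according to \eqref{eq:rx} the \emph{ideal run}. It respects the power limit $P_0$ exactly when
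\begin{equation}\label{eq:field}
\eta_{t(j)}\|\bm s_{k,j}\|^2\le P_0|h_{k,j}(\bm v_j)|^2\quad\text{for all }k,j .
\end{equation}
For the schedule of \cite[Thm.~3(a)]{Source}, this is the condition for the privacy field, with gradient norms in place of their bounds.

\subsection{Requests and Load}
A \emph{request} is a triple $\omega=(b,\bm c,x)$ with $\bm c\ne\bm 0$ and $x\ge0$. A configuration $\bm v$ \emph{serves} it if
\begin{equation}
|b+\bm c^H\bm v|^2\ge x\|\bm c\|^2 .
\end{equation}
The unit $\|\bm c\|^2$ is the mean reflected gain under uniformly random phases. Condition \eqref{eq:field} says that all requests with
\begin{equation}\label{eq:x}
x_{k,j}=\frac{\eta_{t(j)}\|\bm s_{k,j}\|^2}{P_0\|\bm c_{k,j}\|^2}
\end{equation}
are served. The \emph{profile} of device $k$ is $u_k=(\omega_{k,1},\dots,\omega_{k,J})$, and its \emph{load} is $\sum_jx_{k,j}$. A sequence $\bm v_{1:J}$ serves $u_k$ if $\bm v_j$ serves $\omega_{k,j}$ for every $j$. It \emph{succeeds} if it serves all $K$ profiles.

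Suppose that $\|\bm c_{k,j}\|^2\ge\Omega$ for all $k,j$. The squared norms of a device's pieces in round $t$ add up to at most $D^2\gamma_t^2$. By \eqref{eq:R} and \eqref{eq:x}, every load is at most
\begin{equation}\label{eq:X}
X=\frac{D^2N_0\mathcal R}{4P_0\Omega}.
\end{equation}
Thus supporting twice the load is the same as halving the transmit power.

\subsection{Differential Privacy for the Surface}
A \emph{control rule} $\M$ is a randomized map from $\bm u=(u_1,\dots,u_K)$ to $\bm v_{1:J}$. It is \emph{causal} if it produces $\bm v_j$ from the requests of blocks $1,\dots,j$.

\begin{definition}\label{def:dp}
A rule $\M$ is $(\epsilon,\delta)$-\emph{private} if
\[
\Pr[\M(\bm u)\in E]\le e^\epsilon\Pr[\M(\bm u')\in E]+\delta
\]
for all events $E$ and all $\bm u,\bm u'$ that differ in one profile. It is $\epsilon$-\emph{private} if this holds with $\delta=0$.
\end{definition}

The definition protects all channels and gradient norms of a device, over the whole training, from an observer of the configurations. The controller that runs $\M$ is trusted, or is emulated by secure computation. The next definition removes this trust.

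\begin{definition}
In a \emph{local protocol}, the devices and the controller exchange finitely many public bit strings, in any adaptive order. A message of device $k$ depends only on $u_k$, its own coins and earlier messages. The controller has no input, and it chooses $\bm v_{1:J}$ as a randomized function of the transcript. The protocol is \emph{locally $\epsilon$-private} if the transcript is $\epsilon$-private.
\end{definition}

\subsection{Assumptions}
Privacy is required on all inputs. Success is required on inputs that satisfy two assumptions.
\begin{assumption}\label{as:load}
(Bounded load) $\sum_jx_{k,j}\le X$ for every $k$.
\end{assumption}
\begin{assumption}\label{as:spread}
(No dominant element) $\|\bm c_{k,j}\|_\infty^2\le\kappa\|\bm c_{k,j}\|^2$ for all $k,j$, where $\kappa\ge1/N$.
\end{assumption}
Far-field line-of-sight links have $\kappa=1/N$. Vectors with i.i.d. Gaussian entries have $\kappa=O(\ln N/N)$ with high probability.

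\emph{Remark 1}: Some condition like Assumption~\ref{as:spread} is needed even without privacy. Let all devices have $\bm c=(1,0,\dots,0)^T$, and let their direct links be the $K$-th roots of unity. Then no configuration serves all of them at $x=\pi^2/K^2$.

\section{Performance Limits of Private Surface Control}\label{III}
This section gives the optimal success probability and its consequences for transmit power and for learning. All results are expressed through
\begin{equation}\label{eq:Phi}
\Phi_\epsilon(X)=\bigl(1+e^{-\epsilon}(e^X-1)\bigr)^{-K}.
\end{equation}

\subsection{The Exact Law}
Define
\[
\Psi_{N,\kappa}=\sup_{\M}\ \inf_{\bm u}\ \Pr[\M(\bm u)\text{ succeeds}].
\]
The supremum is over all $\epsilon$-private rules, causal or not. The infimum is over inputs satisfying Assumptions~\ref{as:load} and~\ref{as:spread}.

\begin{theorem}\label{thm:main}
Fix $K$, $J$, $\epsilon\ge0$ and $X>0$. If $N\to\infty$ and $\kappa\to0$, then
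\begin{equation}
\Psi_{N,\kappa}\to\Phi_\epsilon(X).
\end{equation}
More precisely, let $0<\alpha\le1/10$ and $\Lambda=2K(X+3)+2\ln(1/\alpha)$. If
\begin{equation}\label{eq:kappa}
\kappa\le\frac{\alpha^5}{16K^2(X+1)^2\Lambda^4},
\end{equation}
then a causal $\epsilon$-private rule succeeds with probability at least $(1-16KJ\alpha)\Phi_\epsilon(X)$ on every input satisfying both assumptions.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In the limit, the largest load that can be supported with probability $1/2$ is
\begin{equation}\label{eq:Xeps}
X_\epsilon=\ln\bigl(1+e^\epsilon(2^{1/K}-1)\bigr).
\end{equation}
By \eqref{eq:X}, the corresponding power is $P_0=D^2N_0\mathcal R/(4\Omega X_\epsilon)$. At $\epsilon=0$ our rule uses uniformly random phases, and $X_0=(\ln2)/K$. For large $K$ and $e^\epsilon\ll K$ we have $X_\epsilon\approx e^\epsilon X_0$. A budget of $\ln K$ removes the factor $1/K$ caused by the weakest device. Beyond that point, $X_\epsilon=\epsilon-\ln K+O(1)$.

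The value $X_\epsilon$ depends on neither $J$ nor $N$. Since $\|\bm c\|^2$ is of order $N$, the gain that a private surface can guarantee at fixed $\epsilon$ is of order $N$, whereas coherent beamforming gives order $N^2$.

\subsection{Upper Bounds and the Role of Trust}
The next bounds hold for every $N$ and for any set of allowed configurations.

\begin{theorem}\label{thm:upper}
Let the profiles be i.i.d. with law $\nu$. Suppose that every fixed sequence of configurations serves a profile drawn from $\nu$ with probability at most $q\in(0,1]$. Let $P_{\rm s}$ be the success probability.
\begin{itemize}
\item[(a)] Every $\epsilon$-private rule has $P_{\rm s}\le\Phi_\epsilon(\ln(1/q))$.
\item[(b)] Every $(\epsilon,\delta)$-private rule has
\[
P_{\rm s}\le\frac{e^\epsilon q+K\delta}{e^\epsilon q+K(1-q)} .
\]
\item[(c)] For all $\vartheta\in(0,1)$, every locally $\epsilon$-private protocol has
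\[
P_{\rm s}\le e^{-(1-\vartheta)K(1-q)}+K\exp\bigl(-\vartheta^2Ke^{-\epsilon}/8\bigr).
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

As an example, fix the vectors $\bm m_j$. Let the direct links and the entries of the device--RIS links be independent Rayleigh coefficients, with the same statistics for all devices. Let every device need the gain $G_j$ in block $j$. Then $h_{k,j}(\bm v)\sim\CN(0,\Omega_j)$, with $\Omega_j$ independent of $\bm v\in\T^N$. Hence $q=e^{-X}$ with $X=\sum_jG_j/\Omega_j$, and part (a) gives $P_{\rm s}\le\Phi_\epsilon(X)$ for every $N$. So ordinary fading already forces the value in Theorem~\ref{thm:main}.

In the same example, part (b) shows that $P_{\rm s}\ge1/2$ and $\delta<1/2$ force
\begin{equation}\label{eq:delta}
X\le\ln(1+e^\epsilon/K)-\ln(1-2\delta).
\end{equation}
For large surfaces and $\delta\le1/4$, this is tight up to an absolute constant, by \eqref{eq:Xeps} and Remark~2 below.

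Now let $K\to\infty$ with $e^\epsilon=o(K/\ln K)$, and take $\vartheta^2=16e^\epsilon(\ln K)/K$ in part (c). Then $P_{\rm s}\ge1/2$ forces $X\le(1+o(1))X_0$, which random phases already achieve. At $e^\epsilon=K/\ln^2K$, for instance, a trusted controller saves a factor $(1+o(1))K/\ln^2K$ in power. A local protocol saves at most a factor $1+o(1)$.

\subsection{Fully Connected Surfaces of Finite Size}
In a fully connected surface \cite{Shen}, the scattering matrix $\bm\Theta$ need not be diagonal. We impose only passivity, meaning that $\bm\Theta$ is a contraction. Put $\bm v=\sqrt N\,\bm\Theta^T\bm m/\|\bm m\|$ and $\bm c^H=\|\bm m\|(\bm h^r)^T/\sqrt N$. The reflected channel is again $\bm c^H\bm v$, but now $\bm v$ ranges over $\B=\{\bm v\in\C^N:\|\bm v\|^2\le N\}$. Define $\Psi^{\B}_N$ like $\Psi_{N,\kappa}$, with configurations in $\B$ and with Assumption~\ref{as:load} only.

\begin{theorem}\label{thm:ball}
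If $KX<N$, then for every $J$,
\begin{equation}
\Phi_\epsilon\Bigl(\frac{X}{1-KX/N}\Bigr)\le\Psi_N^{\B}\le\Phi_\epsilon\Bigl(\frac{N-1}{N}X\Bigr),
\end{equation}
and causal rules approach the lower bound. The upper bound holds for all $X$. If $K\le N<KX$, then $\Psi_N^{\B}=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ball}.
\end{proof}

For $2\le K\le N$, let $X^*$ be the supremum of the loads with $\Psi_N^\B\ge1/2$. Theorem~\ref{thm:ball} gives
\begin{equation}\label{eq:three}
\Bigl(\frac1{X_\epsilon}+\frac KN\Bigr)^{-1}\le X^*\le\min\Bigl\{\frac{NX_\epsilon}{N-1},\frac NK\Bigr\}.
\end{equation}
There are three regimes, each up to absolute constants.
\begin{itemize}
\item[(a)] \emph{Fade avoidance}: for $\epsilon\le\ln K$, the load is $e^\epsilon/K$.
\item[(b)] \emph{Partial beamforming}: for $\ln K\le\epsilon\le\ln K+N/K$, it is $1+\epsilon-\ln K$.
\item[(c)] \emph{Full beamforming}: for larger $\epsilon$, it is $N/K$, as without privacy.
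\end{itemize}

\subsection{End-to-End Guarantee for Learning}
Run the rule of Theorem~\ref{thm:main} on the requests \eqref{eq:x}, which depend on the data. Before transmitting, device $k$ projects $\bm s_{k,j}$ onto the ball of radius $|h_{k,j}(\bm v_j)|\sqrt{P_0/\eta_{t(j)}}$, and it stays silent if this radius is zero. The power limit then always holds, and a served piece is unchanged.

\begin{theorem}\label{thm:fl}
Fix any channels that satisfy $\|\bm c_{k,j}\|^2\ge\Omega$ and Assumption~\ref{as:spread}, with $X$ as in \eqref{eq:X} and $\kappa$ as in \eqref{eq:kappa}.
\begin{itemize}
\item[(a)] For every $\delta\in(0,1)$, the pair $(\bm v_{1:J},\bm r_{1:J})$ is $(\epsilon+\epsilon_0,\delta)$-DP under replacement of one training sample, where $\epsilon_0=\mathcal R+2\sqrt{\mathcal R\ln(1/\delta)}$.
\item[(b)] With probability at least $(1-16KJ\alpha)\Phi_\epsilon(X)$, all iterates equal those of the ideal run with the same receiver noise.
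\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:fl}.
\end{proof}
Part (a) concerns the training samples. It does not bound what the received signals reveal about the channel of a device that has to shrink its piece.

\section{A Control Framework Based on Nested Samplers}\label{IV}
The rule has two steps. It first selects a secret set of devices, once for the entire training. In each block it then draws a random configuration that serves the selected devices.

\subsection{Secret Selection of Devices}
\begin{definition}\label{def:nested}
Let $\mathcal Q$ be a class of requests. A \emph{nested sampler} with \emph{price} $\chi:\mathcal Q\to[0,\infty)$ and \emph{miss probability} $\beta$ assigns a law $\mu_S$ on configurations to each $S\subseteq[K]$ and each family $(\omega_k)_{k\in S}$ in $\mathcal Q$, such that:
\begin{itemize}
\item[(i)] $\mu_{S\cup\{k\}}\le e^{\chi(\omega_k)}\mu_S$ for $k\notin S$;
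\item[(ii)] for $k\in S$, a draw from $\mu_S$ fails to serve $\omega_k$ with probability at most $\beta$.
\end{itemize}
\end{definition}

\begin{algorithm}[t]
\caption{Causal private control of the surface.}\label{alg}
\KwIn{A nested sampler, a price budget $Y$, and $\epsilon$.}
Set $p=(e^\epsilon-1)/(e^\epsilon-1+e^Y)$\;
Put each device in a secret set $S$ independently with probability $p$\;
\For{$j=1,\dots,J$}{
Let $A_j$ be the set of devices whose first $j$ requests lie in $\mathcal Q$ and have total price at most $Y$\;
Draw $\bm v_j\sim\mu_{S\cap A_j}$, using the requests of block $j$\;}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg} is $\epsilon$-private. If $A_J=[K]$, it succeeds with probability at least $(1-KJ\beta)\Phi_\epsilon(Y)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

The privacy part is the argument of \cite[Lemma~3.1]{Ghazi}, adapted to replacement of a profile. The success part uses property (i) a second time, to show that unselected devices are often served anyway.

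\emph{Remark 2}: With $p=1$, the algorithm is $(0,e^Y-1)$-private, and it succeeds with probability at least $1-KJ\beta$ when $A_J=[K]$. This is also proved in Appendix~\ref{app:lemmas}. In the limit of Theorem~\ref{thm:main}, it supports every load below $\ln(1+\delta)$.

\subsection{Design of the Sampler}
To match Theorem~\ref{thm:upper}(a), we need a price close to $x$ whatever the other requests are. The uniform law on the feasible configurations does not provide this, because one request may remove most of what the others left. We therefore represent a request by a divisibility condition on polynomials. The number of dimensions that such a condition removes does not depend on the channels.

Fix $M>1$. Give the polynomials on $\C^n$ the inner product $\int F\bar G\,w_M$, where $w_M(\bm z)=(M/\pi)^ne^{-M\|\bm z\|^2}$. For a finite-dimensional space $V$ with orthonormal basis $\{F_i\}$, let
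\[
\rho_V(\bm z)=\sum_i|F_i(\bm z)|^2w_M(\bm z).
\]
This function does not depend on the basis, and its integral is $\dim V$. Extending a basis shows that $\rho_V\le\rho_{V'}$ whenever $V\subseteq V'$.

For $Q\ne0$, let $V(Q,m)$ be the space of multiples of $Q$ of degree at most $m$. It is zero for $m<\deg Q$. Otherwise
\begin{equation}\label{eq:dim}
\dim V(Q,m)=\binom{m-\deg Q+n}{n}.
\end{equation}

\begin{lemma}\label{lem:loc}
Let $F$ have unit norm, and let $\bm z$ have density $|F|^2w_M$.
\begin{itemize}
\item[(a)] If $\ell^d$ divides $F$, where $\ell(\bm z)=b+\bm a^H\bm z$ and $\|\bm a\|\ge1$, then $M|\ell(\bm z)|^2$ is stochastically at least $\Gamma_{d+1}$.
\item[(b)] If $\deg F\le m$, then $M\|\bm z\|^2$ is stochastically at most $\Gamma_{m+n}$.
\end{itemize}
\end{lemma}

A zero of order about $Mx$ thus enforces the gain $x$. For the ball $\B$, one space $V(Q,m)$ suffices. For phase-only surfaces we average over $m$, which produces a Gaussian reference law. Put $\lambda=1-1/M$ and
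\begin{equation}\label{eq:B}
f_Q=M^{-n-1}\sum_{m\ge0}\lambda^m\rho_{V(Q,m)},\qquad B_Q=f_Q/f_1 .
\end{equation}

\begin{lemma}\label{lem:B}
The function $f_1$ is the density of $\bm z\sim\CN(\bm 0,\bm I_n)$, and:
\begin{itemize}
\item[(a)] $0\le B_{Q'}\le B_Q\le1$ whenever $Q$ divides $Q'$;
\item[(b)] $\E B_Q(\bm z)=\lambda^{\deg Q}$;
\item[(c)] if $Q$ is a product of powers of affine forms $\ell_k$, then $B_Q(\bm z)$ depends on $\bm z$ only through the values $\ell_k(\bm z)$.
\end{itemize}
\end{lemma}

Finally, we replace Gaussian coordinates by uniform phases with Lindeberg's method. The error must be relative, since $\lambda^{\deg Q}$ can be exponentially small in $K$.

\begin{lemma}\label{lem:inv}
Let $\bm A\in\C^{s\times N}$ have columns $\bm a_i$. Let $\tau>0$ and $\Lambda\ge6$, and suppose that $\Lambda^2\tau^{-4}\sum_i\|\bm a_i\|^4\le\alpha<1$. Let $\bm v$ be uniform on $\T^N$, $\bm z\sim\CN(\bm0,\bm I_N)$ and $\bm\xi\sim\CN(\bm0,\bm I_s)$, all independent. For every measurable $\phi:\C^s\to[0,1]$,
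\[
1-\alpha\le\frac{\E\phi(\bm A\bm v+\tau\bm\xi)+e^{-\Lambda/2}}{\E\phi(\bm A\bm z+\tau\bm\xi)+e^{-\Lambda/2}}\le\frac1{1-\alpha}.
\]
\end{lemma}
\begin{proof}[Proof of Lemmas \ref{lem:loc}--\ref{lem:inv}]
See Appendix~\ref{app:lemmas}.
\end{proof}

\subsection{Discussion on Implementation}
The rule establishes a limit and is not an efficient algorithm, because the polynomial spaces have very large dimension. Condition \eqref{eq:kappa} asks for a number of elements polynomial in $K$, $X$ and $1/\alpha$, but this number is far above practical sizes. Theorems~\ref{thm:upper} and~\ref{thm:ball} have no such size restriction. The upper bounds concern condition \eqref{eq:field}. They do not cover schemes that give up channel inversion or tolerate unserved devices.

\section{Numerical Illustration}\label{V}
Table~\ref{tab} evaluates \eqref{eq:Xeps}; no simulation is involved. In the fade-avoidance regime, each unit of $\epsilon$ is worth about $4.3$~dB. The saving slows once $\epsilon$ passes $\ln K$, which is $2.3$, $4.6$ and $6.9$ in the three rows.

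\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
 & $\epsilon=1$ & $\epsilon=2$ & $\epsilon=4$ & $\epsilon=8$ & $\epsilon=16$\\ \hline
$K=10$ & 4.1 & 7.9 & 13.6 & 18.9 & 22.9\\ \hline
$K=100$ & 4.3 & 8.6 & 16.7 & 26.5 & 32.0\\ \hline
$K=1000$ & 4.3 & 8.7 & 17.3 & 32.1 & 41.0\\ \hline
\end{tabular}
\caption{Optimal power saving $X_\epsilon/X_0$ over random phases, in dB.}
\label{tab}
\end{table}

Standard composition would lose this saving. Take the Rayleigh example with load $X/J$ per block, and run an independent $(\epsilon/J)$-private rule in each block. By Theorem~\ref{thm:upper}(a), the success probability is at most $\Phi_{\epsilon/J}(X/J)^J$. As $J$ grows, this tends to the random-phase value $e^{-KX}$.

\section{Conclusions}\label{VI}
We asked how well an RIS can support over-the-air FL when its configurations must be differentially private. For large phase-only surfaces, the optimal probability of staying in the privacy field is $\Phi_\epsilon(X)$, and a causal rule attains it without dividing the budget among blocks. A moderate budget suffices to avoid the fades of all devices. Coherent beamforming needs a budget that grows with the surface, and local randomization gives no first-order benefit when $e^\epsilon=o(K/\ln K)$. Finding an efficient nested sampler, and the exact law for small phase-only surfaces, remain open.

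\appendices
\section{Proofs of Lemmas \ref{lem:alg}--\ref{lem:inv}}\label{app:lemmas}
\subsection{Lemma \ref{lem:alg} and Remark 2}
Given $S$, the output has law $P_S=\bigotimes_j\mu_{S\cap A_j}$, which depends only on the profiles in $S$. The prices of device $k$ over the blocks with $k\in A_j$ add up to at most $Y$. Hence, on every input,
\begin{equation}\label{eq:one}
P_{S\cup\{k\}}\le e^YP_S .
\end{equation}
Let $P$ be the output law. Let $\bar P$ be the output law when $k$ is never selected, so that $\bar P$ does not depend on $u_k$. By \eqref{eq:one},
\[
(1-p)\bar P\le P\le(1-p+pe^Y)\bar P .
\]
The ratio of the two constants is $1+pe^Y/(1-p)=e^\epsilon$. This proves privacy.

Iterating \eqref{eq:one} gives $P_S\ge e^{-Y(K-|S|)}P_{[K]}$. Averaging over $S$,
\[
P\ge\bigl(p+(1-p)e^{-Y}\bigr)^KP_{[K]}=\Phi_\epsilon(Y)P_{[K]} .
\]
If $A_J=[K]$, property (ii) and a union bound show that $P_{[K]}$ succeeds with probability at least $1-KJ\beta$.

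For $p=1$, the laws $P,P'$ on two neighboring inputs are both at most $e^Y\bar P$. Thus $P(E)+P'(E^c)\le e^Y$, that is, $P(E)\le P'(E)+e^Y-1$. \qed

\subsection{Lemma \ref{lem:loc}}
(a) Dividing $\ell$ by $\|\bm a\|$ can only decrease $|\ell|$. After a unitary change of variables we may therefore assume that $\ell=b+z_1=:y$. Let $\bm z'$ denote the other coordinates. We have
\[
e^{-M|y-b|^2}=e^{-M|b|^2}\,|e^{M\bar by}|^2\,e^{-M|y|^2}.
\]
The entire function $Fe^{M\bar by}$ has an expansion $\sum_{i\ge d}y^iG_i(\bm z')$. Average its squared modulus over $\arg y$ and integrate over $\bm z'$. The density of $|y|^2$ at $t$ then has the form $\sum_{i\ge d}C_it^ie^{-Mt}$ with $C_i\ge0$. So $M|y|^2$ is a mixture of the variables $\Gamma_{i+1}$ with $i\ge d$.

(b) The homogeneous parts of $F$ are orthogonal on every sphere centered at the origin. Hence $M\|\bm z\|^2$ is a mixture of the variables $\Gamma_{i+n}$ with $i\le m$. \qed

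\subsection{Lemma \ref{lem:B}}
The monomials $M^{|\bm i|/2}\bm z^{\bm i}/\sqrt{\bm i!}$ are orthonormal. Therefore
\[
\sum_m\lambda^m\rho_{V(1,m)}=\frac{w_M}{1-\lambda}\sum_{\bm i}\frac{(\lambda M)^{|\bm i|}|\bm z^{\bm i}|^2}{\bm i!}=Mw_Me^{\lambda M\|\bm z\|^2},
\]
which gives $f_1=\pi^{-n}e^{-\|\bm z\|^2}$. Part (a) follows from $V(Q',m)\subseteq V(Q,m)\subseteq V(1,m)$. For (b), equation \eqref{eq:dim} gives
\[
\int f_Q=(1-\lambda)^{n+1}\lambda^{\deg Q}\sum_{i\ge0}\binom{i+n}{n}\lambda^i=\lambda^{\deg Q}.
\]

For (c), note that the construction commutes with unitary maps. We may thus write $\bm z=(\bm z',\bm z'')$, where $\bm z'$ is the component in the span of the normals of the $\ell_k$. The values $\ell_k(\bm z)$ determine $\bm z'$, and $Q$ depends only on $\bm z'$. Let $V'(Q,m)$ be the corresponding space of polynomials in $\bm z'$. There is an orthogonal decomposition
\[
V(Q,m)=\bigoplus_{\bm i}(\bm z'')^{\bm i}\,V'(Q,m-|\bm i|).
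\]
The sum in \eqref{eq:B} then factors as a function of $\bm z'$ times $e^{\lambda M\|\bm z''\|^2}e^{-M\|\bm z''\|^2}=e^{-\|\bm z''\|^2}$. The last factor cancels in $f_Q/f_1$. \qed

\subsection{Lemma \ref{lem:inv}}
Replace the coordinates of $\bm v$ by those of $\bm z$ one at a time. Consider a step whose column is $\bm a\neq\bm0$, and let $\bm y$ be the sum of the other terms. Put $\sigma=\|\bm a\|/\tau$, $\zeta=\bm a^H\bm\xi/\|\bm a\|$ and $R=|\zeta|^2$. For $g\in\C$, shifting the Gaussian vector gives
\[
\E\phi(\bm y+g\bm a+\tau\bm\xi)=\E\bigl[\phi(\bm y+\tau\bm\xi)\,e^{2\sigma\mathrm{Re}(\bar g\zeta)-\sigma^2|g|^2}\bigr].
\]
Average over $g$ uniform on $\T$, or over $g\sim\CN(0,1)$. The two results are $e_i=\E[\phi(\bm y+\tau\bm\xi)W_i]$, $i=1,2$, where
\[
W_1=e^{-\sigma^2}\sum_{l\ge0}\frac{(\sigma^2R)^l}{(l!)^2},\qquad W_2=\frac{e^{\sigma^2R/(1+\sigma^2)}}{1+\sigma^2}.
\]
The series lies between $1+\sigma^2R$ and $e^{\sigma^2R}$. Using $t-t^2/2\le\ln(1+t)\le t$ for $t\ge0$, we get
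\begin{align*}
-\sigma^4R^2/2&\le\ln W_1-\sigma^2(R-1)\le0,\\
-\sigma^4R&\le\ln W_2-\sigma^2(R-1)\le\sigma^4/2 .
\end{align*}
Hence $|\ln(W_1/W_2)|\le\sigma^4(1+R^2)/2$.

Under the measure weighted by $W_i$, the variable $R$ has the law of $|\zeta+\sigma g|^2$. The hypothesis gives $\sigma^2\le1/\Lambda\le1/6$, so $\sigma\le\sqrt t/6$ for all $t\ge\Lambda$. For such $t$, the probability of $R>t$ is at most $e^{-(\sqrt t-\sigma)^2}$ in the first case and equals $e^{-t/(1+\sigma^2)}$ in the second. Both are at most $e^{-t/2}$. Thus
\[
\E[W_i(R^2-\Lambda^2)_+]\le\int_\Lambda^\infty2te^{-t/2}dt=(4\Lambda+8)e^{-\Lambda/2}.
\]
Since $W_1-W_2\le W_1\ln(W_1/W_2)$ and $0\le\phi\le1$,
\begin{align*}
e_1-e_2&\le\tfrac12\sigma^4\bigl((1+\Lambda^2)e_1+(4\Lambda+8)e^{-\Lambda/2}\bigr)\\
&\le\sigma^4\Lambda^2\bigl(e_1+e^{-\Lambda/2}\bigr).
\end{align*}
That is, $e_2+e^{-\Lambda/2}\ge(1-\sigma^4\Lambda^2)(e_1+e^{-\Lambda/2})$. The same bound holds with the indices exchanged. Multiplying over all steps and using $\prod_i(1-\sigma_i^4\Lambda^2)\ge1-\alpha$ proves the lemma. \qed

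\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\emph{Construction.} Let $\mathcal Q$ consist of the requests with $x\le X$ and $\|\bm c\|_\infty^2\le\kappa\|\bm c\|^2$. Divide $b$ and $\bm c$ by $\|\bm c\|$, so that $\|\bm c\|=1$. We build a nested sampler on $\T^N$ with price $x+8\alpha$ and miss probability $8\alpha$.

Use the $n=N+K$ variables $(\bm z,\bm\xi)$, and set
\begin{gather*}
\tau^2=\frac{\alpha^2}{4(X+1)\Lambda},\qquad \ell_k=b_k+\bm c_k^H\bm z+\tau\xi_k,\\
d_k=\lceil M(x_k+2\alpha)\rceil,\qquad Q_S=\prod_{k\in S}\ell_k^{d_k}.
\end{gather*}
Write $B_S=B_{Q_S}$ and $g_S=\lambda^{\deg Q_S}$. Let $\E_{\rm G}$ denote expectation when all variables are independent $\CN(0,1)$. Let $\E_{\T}$ denote expectation when $\bm z$ is instead uniform on $\T^N$.

Choose $M$, depending only on $X$ and $\alpha$, so large that for all $x_k\le X$,
\begin{equation}\label{eq:M}
\lambda^{-d_k}\le e^{x_k+3\alpha},\qquad \Pr[\Gamma_{d_k+1}<M(x_k+\alpha)]\le\alpha .
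\end{equation}
The first condition can be met because $-\ln\lambda\le1/(M-1)$. The second probability is at most $(d_k+1)/(M\alpha)^2$ by Chebyshev's inequality. The first condition gives $g_S\ge e^{-K(X+3)}$, and so
\begin{equation}\label{eq:floor}
e^{-\Lambda/2}\le\alpha g_S .
\end{equation}

Let $\bm A$ have rows $\bm c_k^H$, $k\in S$. Its columns satisfy $\|\bm a_i\|^2\le K\kappa$ and $\sum_i\|\bm a_i\|^2\le K$. By \eqref{eq:kappa}, $\Lambda^2\tau^{-4}K^2\kappa\le\alpha$. Hence Lemma~\ref{lem:inv} applies to every $[0,1]$-valued function of $(\ell_k)_{k\in S}$. By Lemma~\ref{lem:B}, $B_S$ is such a function and $\E_{\rm G}B_S=g_S$. With \eqref{eq:floor}, the number $Z_S=\E_{\T}B_S$ satisfies
\begin{equation}\label{eq:Z}
|Z_S-g_S|\le\frac{\alpha(1+\alpha)}{1-\alpha}g_S\le2\alpha g_S .
\end{equation}
Define $\mu_S$ to have density $\E_{\bm\xi}B_S(\bm v,\bm\xi)/Z_S$ with respect to the uniform law on $\T^N$. It depends only on the requests in $S$, and $\mu_\emptyset$ is uniform.

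\emph{Price.} We have $B_{S\cup\{k\}}\le B_S$ pointwise. By \eqref{eq:M} and \eqref{eq:Z},
\[
\frac{Z_S}{Z_{S\cup\{k\}}}\le\frac{1+2\alpha}{1-2\alpha}\,\lambda^{-d_k}\le e^{x_k+8\alpha}.
\]
This is property (i).

\emph{Miss probability.} Let $k\in S$, and let $H$ be the indicator of $|\ell_k|^2<x_k+\alpha$. The density $f_{Q_S}/g_S$ is a mixture of densities $|F|^2w_M$ in which $\ell_k^{d_k}$ divides $F$. Lemma~\ref{lem:loc}(a) and \eqref{eq:M} give $\E_{\rm G}[B_SH]\le\alpha g_S$. Lemma~\ref{lem:inv} and \eqref{eq:floor} then give $\E_{\T}[B_SH]\le2\alpha g_S/(1-\alpha)$.

Next, $\tau\sqrt\Lambda=\alpha/(2\sqrt{X+1})\le\sqrt{x_k+\alpha}-\sqrt{x_k}$. So if $\bm v$ fails to serve $\omega_k$, then $H=1$ or $|\xi_k|^2>\Lambda$. Since $B_S\le1$, the miss probability is at most
\[
\frac{\E_{\T}[B_SH]+e^{-\Lambda}}{Z_S}\le\frac{2\alpha/(1-\alpha)+\alpha}{1-2\alpha}\le8\alpha .
\]

\emph{Lower bound.} Run Algorithm~\ref{alg} with $Y=X+8J\alpha$. Under the two assumptions, $A_J=[K]$. From \eqref{eq:Phi}, $\Phi_\epsilon(X+s)\ge e^{-Ks}\Phi_\epsilon(X)$ for $s\ge0$. Lemma~\ref{lem:alg} now gives success probability at least $(1-16KJ\alpha)\Phi_\epsilon(X)$. As $\kappa\to0$, we may let $\alpha\to0$.

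\emph{Upper bound.} Let all direct links vanish, and let the entries of all cascaded links be independent and uniform on $\T$. Put $x_{k,1}=X$ and $x_{k,j}=0$ for $j>1$. Both assumptions hold. The law of $\bm c^H\bm v/\sqrt N$ is the same for all $\bm v\in\T^N$, and it tends to $\CN(0,1)$ by the central limit theorem. So Theorem~\ref{thm:upper}(a) applies with $q\to e^{-X}$. The worst-case success probability is at most the average one, and hence $\limsup\Psi_{N,\kappa}\le\Phi_\epsilon(X)$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
(a) Let $a_k$ be the probability that $\M(\bm u)$ serves $u_1,\dots,u_k$, with $a_0=1$. Form $\bm u'$ by replacing $u_k$ with an independent copy $u_k'$. Let $E$ be the set of outputs that serve $u_1,\dots,u_k$ but not $u_k'$. Apply Definition~\ref{def:dp} for fixed $(\bm u,u_k')$, and then average.

Since $u'_k$ is independent of $(\bm u,\M(\bm u))$, the left side averages to at least $(1-q)a_k$. Since $u_k$ is independent of $(\bm u',\M(\bm u'))$, the right side averages to at most $e^\epsilon q(a_{k-1}-a_k)$. Therefore
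\[
a_k\le\frac{e^\epsilon q}{e^\epsilon q+1-q}\,a_{k-1},
\]
and (a) follows by induction.

(b) Let $E$ instead be the set of outputs that serve $u_1,\dots,u_K$ but not $u_k'$. Let $o_k$ be the probability that $k$ is the only unserved device. The same argument gives $(1-q)P_{\rm s}\le e^\epsilon q\,o_k+\delta$. Sum over $k$ and use $\sum_ko_k\le1-P_{\rm s}$.

(c) Because the parties have independent coins, the probability of a transcript $\mathsf t$ factors as $p_0(\mathsf t)\prod_kp_k(\mathsf t,u_k)$. This is the usual product structure of protocols, used for private protocols in \cite{Two}. By privacy, the set of possible transcripts is the same for all inputs. On this set let
\[
L_k(\mathsf t,u)=p_k(\mathsf t,u)\Big/\int p_k(\mathsf t,\cdot)\,d\nu .
\]
Privacy gives $L_k\le e^\epsilon$. Also $\Pr[\mathsf t\mid\bm u]=\Pr[\mathsf t]\prod_kL_k(\mathsf t,u_k)$. So, given $\mathsf t$, the profiles are independent with densities $L_k(\mathsf t,\cdot)$ with respect to $\nu$.

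Fix a profile $u$ and a set $S\subseteq[K]$. In the last identity, set $u_k=u$ for $k\in S$, average over the other profiles, and sum over $\mathsf t$. This gives $\E\prod_{k\in S}L_k(\mathsf t,u)=1$. By expanding the product, it follows that
\[
\Xi=\prod_{k=1}^K\bigl(1-s(L_k(\mathsf t,u)-1)\bigr),\qquad s=\vartheta e^{-\epsilon}/4,
\]
has mean one. We have $|s(L_k-1)|\le1/4$, so $\Xi>0$. Use $\ln(1-y)\ge-y-y^2$ for $|y|\le1/4$, and $(L_k-1)^2\le1+e^\epsilon L_k$. If $\sum_kL_k(\mathsf t,u)<(1-\vartheta)K$, then
\[
\ln\Xi\ge s\vartheta K-2s^2e^\epsilon K=\vartheta^2Ke^{-\epsilon}/8 .
\]
Let $U_{\mathsf t}$ be the set of $u$ with $\sum_kL_k(\mathsf t,u)<(1-\vartheta)K$. Markov's inequality and Fubini's theorem give $\E\,\nu(U_{\mathsf t})\le\exp(-\vartheta^2Ke^{-\epsilon}/8)$.

Now condition on $\mathsf t$ and $\bm v_{1:J}$. Let $\mathcal F$ be the set of unserved profiles, so that $\nu(\mathcal F)\ge1-q$. The conditional success probability is
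\begin{align*}
\prod_k\Bigl(1-\int_{\mathcal F}L_k\,d\nu\Bigr)&\le e^{-(1-\vartheta)K(1-q-\nu(U_{\mathsf t}))_+}\\
&\le e^{-(1-\vartheta)K(1-q)}+K\nu(U_{\mathsf t}),
\end{align*}
because $y\mapsto e^{-y_+}$ is $1$-Lipschitz. Taking expectations proves (c). \qed

\section{Proof of Theorem \ref{thm:ball}}\label{app:ball}
Let $\mathcal Q$ consist of the requests with $x\le X$, normalized so that $\|\bm c\|=1$. Choose $\alpha\in(0,1)$ with $N'=N-KX-2(K+1)\alpha>0$, and let $M\ge1/\alpha$. In $n=N$ variables, put
\begin{gather*}
m=\lfloor M(N-\alpha)\rfloor,\qquad d_k=\lceil M(x_k+\alpha)\rceil,\\
Q_S=\prod_{k\in S}(b_k+\bm c_k^H\bm z)^{d_k},\qquad V_S=V(Q_S,m).
\end{gather*}
Then $d_k\le M(x_k+2\alpha)$ and $m-\deg Q_S\ge MN'$. Define $\mu_S$ by drawing $\bm z$ from $\rho_{V_S}/\dim V_S$, and returning $\bm z$ if it lies in $\B$ and $\bm0$ otherwise.

We have $\rho_{V_{S\cup\{k\}}}\le\rho_{V_S}$. By \eqref{eq:dim},
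\[
\frac{\dim V_S}{\dim V_{S\cup\{k\}}}=\prod_{i=1}^N\Bigl(1+\frac{d_k}{m-\deg Q_{S\cup\{k\}}+i}\Bigr)\le e^{\frac{Nd_k}{MN'}}.
\]
So property (i) holds with price $N(x+2\alpha)/N'$. By Lemma~\ref{lem:loc}, the miss probability is at most
\[
\Pr[\Gamma_{d_k+1}<Mx_k]+\Pr[\Gamma_{m+N}>MN].
\]
By Chebyshev's inequality, this tends to zero as $M\to\infty$, uniformly over $\mathcal Q$. Apply Lemma~\ref{lem:alg} with $Y=N(X+2J\alpha)/N'$. Letting $M\to\infty$ and then $\alpha\to0$ gives the lower bound.

The upper bound is trivial for $N=1$. For $N\ge2$, put the whole load in the first block, with no direct links. Let the $\bm c_k$ be independent and uniform on the unit sphere. For $\bm v\in\B$,
\[
\Pr[|\bm c^H\bm v|^2\ge X]\le(1-X/N)_+^{N-1}\le e^{-(N-1)X/N},
\]
and Theorem~\ref{thm:upper}(a) applies. If $K\le N$, we may instead take the $\bm c_k$ orthonormal. Success then requires $KX\le\|\bm v\|^2\le N$. \qed

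\section{Proof of Theorem \ref{thm:fl}}\label{app:fl}
(a) Let $\mathcal D,\mathcal D'$ differ in one sample of device $k$. Write $P_{\mathcal D_1,\mathcal D_2}$ for the law of $(\bm v_{1:J},\bm r_{1:J})$ when the requests are computed from $\mathcal D_1$ and the transmitted pieces from $\mathcal D_2$.

We first change $\mathcal D_2$. Condition on the coins of the controller. The configurations of round $t$, and hence the projection radii, are then determined by the signals of earlier rounds. Projections onto balls are $1$-Lipschitz. So round $t$ is a Gaussian mechanism with sensitivity at most $2\gamma_t\sqrt{\eta_t}$ and variance $N_0/2$ per real coordinate.

We use three facts from \cite{Bun}. A Gaussian mechanism with sensitivity $\Delta$ and variance $\sigma^2$ satisfies zero-concentrated DP with parameter $\Delta^2/(2\sigma^2)$. These parameters add under adaptive composition. A total parameter $\mathcal R$ implies $(\mathcal R+2\sqrt{\mathcal R\ln(1/\delta)},\delta)$-DP. With \eqref{eq:R}, they give
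\[
P_{\mathcal D,\mathcal D}(E)\le e^{\epsilon_0}P_{\mathcal D,\mathcal D'}(E)+\delta .
\]

We next change $\mathcal D_1$. A value of $\bm r_{1:J}$ determines all models, and hence the profiles $\bm u(\mathcal D_1,\bm r_{1:J})$. Multiply the conditional laws block by block for a fixed secret set $S$, and then average over $S$. Because the rule is causal, the joint law is
\[
P^{\bm u(\mathcal D_1,\bm r_{1:J})}(d\bm v_{1:J})\,\varphi(\bm v_{1:J},\bm r_{1:J})\,d\bm r_{1:J}.
\]
Here $P^{\bm u}$ is the output law of Algorithm~\ref{alg}, and $\varphi$ is a product of Gaussian densities that does not involve $\mathcal D_1$. For fixed $\bm r_{1:J}$, replacing $\mathcal D$ by $\mathcal D'$ changes only $u_k$. Lemma~\ref{lem:alg} gives $P_{\mathcal D,\mathcal D'}\le e^\epsilon P_{\mathcal D',\mathcal D'}$. The two bounds together prove (a).

(b) Condition on the receiver noise. The requests of the ideal run are then fixed, and by \eqref{eq:X} they satisfy both assumptions. Run the controller on them with the same coins as in the actual system. By Theorem~\ref{thm:main}, it succeeds with the stated probability. On that event, induction on $j$ shows that the actual system makes the same requests, no projection changes a piece, and the received signals are those of the ideal run. \qed

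\end{document}
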